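# Sharp Runtimes and Critical Learning Rates of the Categorical Compact Genetic Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The categorical compact genetic algorithm (ccGA) optimizes functions of $D$ variables with $K$ categories each, using a learning rate $\eta$. Hamano et al. bounded its runtime on categorical OneMax (COM) and KVal for small $\eta$, and left the best learning rates open. We determine the runtimes and the critical learning rates, with their leading constants, when $K\to\infty$ and $K=o(D)$. Success sets in at $\eta^{-1}\sim\sqrt{\pi DK}\ln D$ on COM and at $\eta^{-1}\sim\frac12DK\ln K\ln D$ on KVal. The best achievable runtimes are asymptotic to $\frac{\pi^2}{2}D\sqrt K\ln D$ and $\frac14D^2K(\ln K)^2\ln D$. They are smaller than the best known bounds by factors of order $\sqrt K\ln K$ and $K$. We also prove upper tail bounds valid for all $K$, including the bound $(1+o(1))D\ln K/\eta$ for every linear function with a unique optimum.

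## 1 Introduction

Many black-box problems ask for one choice out of $K$ in each of $D$ positions. Probabilistic model-based algorithms treat them by learning a distribution over the choices. One of the simplest is the ccGA, which extends the compact genetic algorithm (cGA) of Harik, Lobo and Goldberg (1999). It is also known as the $r$-cGA (Ben Jedidia et al., 2024).

Its only parameter is the learning rate $\eta$. A small $\eta$ makes the search slow. A large $\eta$ lets random fluctuations, called genetic drift, remove an optimal category for good. To know how fast the ccGA can be, one needs both the runtime for a given $\eta$ and the largest $\eta$ that still works.

### 1.1 Runtime Analysis of cGA and ccGA

For $K=2$ and suitably small $\eta$, Droste (2006) proved the bounds $O(\sqrt D/\eta)$ on OneMax and $O(D/\eta)$ on linear functions. Sudholt and Witt (2019) and Witt (2018) refined the analyses of OneMax and BinVal. Doerr and Zheng (2020) quantified genetic drift in neutral positions.

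For general $K$, Hamano et al. (2024) analyzed COM and KVal. Their main bounds appear in the table below, and they also proved the lower bound $\Omega((\sqrt D+\ln K)/\eta)$ on COM. Their open problems include the gap on COM, the most efficient learning rates, and arbitrary linear functions.

Adak and Witt (2024) studied COM independently. They later obtained the best bound for it that we know of (Adak and Witt, 2025). Krejca and Witt (2026) matched that bound up to logarithmic factors on the function $\sum_dx_d$, for $K=O(D^{1/6-\varepsilon})$. We know of no later work on KVal.

### 1.2 Contributions

The table compares the results for $K\to\infty$ and $K=o(D)$. Our entries are exact up to a factor $1+o(1)$.

| | Runtime | Required $\eta^{-1}$ | Runtime with best $\eta$ |
|---|---|---|---|
| COM, Hamano et al. | $O(\sqrt D\ln(DK)/\eta)$ | $\Omega(\sqrt DK\ln(DK))$ | $O(DK\ln^2(DK))$ |
| COM, Adak and Witt (2025) | $O(\sqrt D\ln K/\eta)$ | $\Omega(\sqrt DK\ln D)$ | $O(DK\ln K\ln D)$ |
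| COM, this paper | $\frac\pi2\sqrt{\pi D}/\eta$ | $\sqrt{\pi DK}\ln D$ | $\frac{\pi^2}2D\sqrt K\ln D$ |
| KVal, Hamano et al. | $\Theta(D\ln K/\eta)$ | $\Omega(DK^2\ln K\ln(DK))$ | $O(D^2K^2\ln^2K\ln(DK))$ |
| KVal, this paper | $\frac12D\ln K/\eta$ | $\frac12DK\ln K\ln D$ | $\frac14D^2K\ln^2K\ln D$ |

In detail, we prove the following.

- For every $K$, the runtime on COM is $O((\sqrt D+\ln K)/\eta)$ once $\eta^{-1}\ge C\sqrt{K(D+K)}\ln D$ (Theorem 1). This matches the lower bound of Hamano et al. Theorem 2 gives the leading constant.
- Both of our requirements in the table are necessary. If $\eta^{-1}$ is smaller by any constant factor, then with probability $1-o(1)$ the optimum is never sampled (Theorems 3 and 5).
- For every $K$ and fixed $\gamma>0$, each linear function with a unique optimum is solved within $(1+o(1))D\ln K/\eta$ iterations once $\eta^{-1}\ge(1+\gamma)DK\ln K\ln D$ (Theorem 4).

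Several ideas come from earlier work. The dependence of the selection signal on the sampling variance, and the square-root progress in the last phase on COM, follow Droste (2006), Sudholt and Witt (2019) and Adak and Witt (2024). Ben Jedidia et al. (2024) observed that the small variance of a probability near $1/K$ saves a factor $K$ in genetic drift estimates. Krejca and Witt (2026) applied this to the ccGA, and the same effect explains our factor $K$ on KVal.

Two of our formulas have heuristic predecessors. These are the arcsine convergence models (Mühlenbein and Schlierkamp-Voosen, 1993; Thierens and Goldberg, 1994) and the gambler's ruin model of population sizing (Harik, Cantú-Paz, Goldberg and Miller, 1999).

### 1.3 Organization of Paper

Section 2 defines the algorithm, and Section 3 states two lemmas on genetic drift. Section 4 treats COM. Section 5 treats KVal and general linear functions. Section 6 concludes. The appendices list the standard results used and prove the lemmas of Section 3.

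## 2 Categorical Compact Genetic Algorithm (ccGA)

Let $K\ge2$ and $f:\{1,\dots,K\}^D\to\mathbb R$. For each dimension $d$, the ccGA keeps a probability vector $\theta_d=(\theta_{d,1},\dots,\theta_{d,K})$, initially uniform. Iteration $t=0,1,\dots$ has three steps.

1. Draw $x$ and $x'$ with independent entries $x_d,x'_d\sim\theta_d$.
2. The winner is $x$ if $f(x)\ge f(x')$, and $x'$ otherwise.
3. In each dimension, add $\eta$ to the probability of the winner's category and subtract $\eta$ from that of the loser's category.

As in Hamano et al. (2024), there are no borders and $N:=1/\eta$ is a multiple of $K$. The benchmarks are
$$f_{\rm COM}(x)=\#\{d:x_d=1\},\qquad f_{\rm KVal}(x)=\sum_d(K-x_d)K^{D-d}.$$

Let $x^{[d]}$ be $x$ with its $d$-th entry set to $1$. We call $f$ *monotone* if $f(x^{[d]})>f(x)$ whenever $x_d\ne1$. After relabeling categories, every linear function $\sum_df_d(x_d)$ with a unique maximizer is monotone. The runtime $T$ is the first iteration in which $(1,\dots,1)$ is sampled. We let the process continue after $T$.

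We write $\mathbb E_t$ and $\Pr_t$ for conditioning on all iterations before $t$, and often omit the time index. Put
$$p_d=\theta_{d,1},\qquad v_d=p_d(1-p_d),\qquad Z_d=Np_d,\qquad P=\prod_dp_d .$$
Let $\alpha_d=\mathbf 1\{x_d=1\}-\mathbf 1\{x'_d=1\}$ and $\Delta_d=Z_d^{(t+1)}-Z_d^{(t)}$. The vector $\Delta$ equals $\alpha$ or $-\alpha$. Therefore
$$\mathbb E_t\Delta_d^2=2v_d,\qquad \mathbb E_t\Delta_d\Delta_e=0\quad(d\ne e),\qquad {\Pr}_t(\Delta_d=\pm1)=v_d(1\pm b_d),\tag{1}$$
where the last identity defines the *bias* $b_d$. If $v_d=0$, any $b_d\in[0,1]$ may be used. Exchanging $x$ and $x'$ gives
$$\mathbb E_t\Delta_d=\mathbb E_t[\alpha_d\operatorname{sgn}(f(x)-f(x'))]=2p_d\,\mathbb E_t\operatorname{sgn}\big(f(x^{[d]})-f(x')\big).\tag{2}$$
In particular, $b_d\ge0$ for monotone $f$.

Asymptotic statements refer to $D\to\infty$, with $K$ and $\eta$ depending on $D$. We abbreviate "with probability $1-o(1)$" by a.a.s.

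## 3 Lemmas Related to Genetic Drift

The first lemma keeps $p_d$ above a moving barrier.

**Lemma 1.** Let $\rho$ be a stopping time. Let $\lambda_0>0$ be deterministic, and let $\lambda_{t+1}>0$ be determined before iteration $t$. Suppose that for $t<\rho$,
$$\lambda_t-\lambda_{t+1}\le\eta(1-p_d)(2b_d-\lambda_{t+1})\sinh\lambda_{t+1}.\tag{3}$$
Then $\exp(-\lambda_tZ_d^{(t)})$, stopped at $\rho$, is a supermartingale. For $0<\varepsilon<1$,
$$\Pr\big(\exists t\le\rho:\ \lambda_tp_d^{(t)}\le\varepsilon\lambda_0/K\big)\le\exp(-(1-\varepsilon)\lambda_0N/K).$$

The second lemma bounds from below the probability of losing a category.

**Lemma 2.** Let $N\ge3$ and $\bar b_0,\dots,\bar b_{n-1}\in[0,1]$. Consider the chain on $\{0,\dots,N\}$ that at time $t$ moves from $z$ to $z\pm1$ with probability $(1\pm\bar b_t)\eta z(1-\eta z)$, and otherwise stays. Let $F_t(z)$ be the probability that it is at $0$ at time $n$ when started from $z$ at time $t$. Then $F_t$ is nonincreasing in $z$, and
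$$F_0(N/K)\ge\Big(1-\frac K{(K-1)W}\Big)_+^{N/K},\qquad W=\eta\sum_{t<n}\prod_{s<t}(1-2\eta\bar b_s-\eta^2).\tag{4}$$
If $K,W\to\infty$, this lower bound is $\exp(-(1+o(1))N/(KW))$.

Both proofs are in Appendix B.

## 4 Runtime Analysis on Categorical OneMax

In this section $f=f_{\rm COM}$, and
$$\Lambda=\frac1{\eta\sqrt{K(D+K)}},\qquad \tau_{\rm COM}=\sqrt{\pi D}\,\arccos\frac1{\sqrt K}+\frac12\ln K .$$

### 4.1 Tail Bounds of the Runtime on COM

#### 4.1.1 Main Results and Outline of the Proof

**Theorem 1.** There are absolute constants $c_1,c_2>0$ such that for all $D$, $K$ and $\eta$,
$$\Pr\Big(T>\frac{c_1(\sqrt D+\ln K)}\eta\Big)\le c_1De^{-c_2\Lambda}.$$

**Theorem 2.** Assume $\Lambda\to\infty$ and $\ln(1/\eta)=o(D)$. Then $T\ge(1-o(1))\tau_{\rm COM}/\eta$ a.a.s. Moreover, $T=(1+o(1))\tau_{\rm COM}/\eta$ a.a.s. under either of the following conditions.

- (A) $\Lambda\ge c_3\ln D$, where $c_3$ is a sufficiently large absolute constant.
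- (B) $K\to\infty$, $K=o(D)$, and $\eta^{-1}\ge(1+\gamma)\sqrt{\pi DK}\ln D$ for a fixed $\gamma>0$.

Earlier analyses control genetic drift through the worst-case bias, which has order $1/\sqrt D$. At the start, when the probabilities $p_d$ are smallest, the bias has the larger order $\min\{1,\sqrt{K/D}\}$. It declines only as the $p_d$ grow.

To exploit this, we measure time by the accumulated bias. On this clock we bound $\sum_dp_d$ from above and each $p_d$ from below (Lemma 4). We then show that the $p_d$ follow a logistic curve (Lemma 5). Lemma 6 handles the last phase.

#### 4.1.2 Details of the Proofs

Let $S=\sum_dp_d$, $V=\sum_dv_d$, $\delta=\sum_d\alpha_d$ and $\delta_d=\delta-\alpha_d$. Each iteration increases $S$ by $\eta|\delta|$. We have ${\Pr}_t(\Delta_d=1)=v_d[\Pr_t(\delta_d\ge-1)+\Pr_t(\delta_d\le0)]$, and $\delta_d$ is symmetric. This gives the known formula
$$b_d={\Pr}_t(\delta_d\in\{0,1\}).$$
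We compare all biases with $b:=\Pr_t(\delta\in\{0,1\})$.

**Lemma 3.**

1. $b\le b_d$, $(1-p_d)b_d\le b$, and $\sum_d(b_d-b)\le b$.
2. $1\le1/b\le1+8\sqrt V$. As $V\to\infty$, both $b\sqrt{\pi V}$ and $b_d\sqrt{\pi V}$ tend to $1$, uniformly over all states.
3. For $d\ne e$ and nonincreasing functions $g,h$, we have $\operatorname{Cov}_t(g(\Delta_d),h(\Delta_e))\le0$.

*Proof.* The characteristic function of $\delta$ is $\varphi(u)=\prod_d(1-2v_d(1-\cos u))$, with all factors in $[0,1]$. Let $\varphi_d$ omit the $d$-th factor. Fourier inversion gives $b=\frac1\pi\int_0^\pi(1+\cos u)\varphi\,du$, and likewise $b_d$ with $\varphi_d$.

(1) We have $b_d-b=\frac1\pi\int_0^\pi2v_d\sin^2u\,\varphi_d\,du\ge0$. Summing and integrating by parts,
$$\sum_d(b_d-b)=-\frac1\pi\int_0^\pi\varphi'\sin u\,du=\frac1\pi\int_0^\pi\varphi\cos u\,du={\Pr}_t(\delta=1)\le b.$$
The cases $\alpha_d=0$ and $\alpha_d=1$ contribute $(1-2v_d)b_d$ and $v_db_d$ to $b$. So $b\ge(1-v_d)b_d\ge(1-p_d)b_d$.

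(2) For $V\le1/4$, use $b\ge\Pr_t(\alpha=0)\ge1-2V$. For $V>1/4$, integrate $\varphi(u)\ge1-Vu^2$ over $u\le(1+V)^{-1/2}$, where $1+\cos u\ge3/2$. This gives $1/b\le\pi\sqrt{1+V}\le8\sqrt V$.

As $V\to\infty$, we have $\varphi(y/\sqrt V)\to e^{-y^2}$ for each $y$, with dominating function $e^{-4y^2/\pi^2}$ on $[0,\pi\sqrt V]$. Hence $b\sqrt V\to\frac2\pi\int_0^\infty e^{-y^2}dy=\pi^{-1/2}$. The same argument applies to $b_d$.

(3) Let $\delta'=\delta-\alpha_d-\alpha_e$ and $H(k)=\Pr_t(\delta'\le k)+\Pr_t(\delta'\le k-1)$. Distinguishing which sample wins gives
$$m_{ij}:={\Pr}_t(\Delta_d=i,\Delta_e=j)={\Pr}_t(\alpha_d=i)\,{\Pr}_t(\alpha_e=j)\,H(i+j).$$
Up to a shift, $H/2$ is the distribution function of a sum of independent Bernoulli variables, so it is log-concave. Thus $m_{ij}m_{i'j'}\le m_{ij'}m_{i'j}$ for $i<i'$ and $j<j'$. The covariance equals
$$\sum_{i<i',\,j<j'}(g(i)-g(i'))(h(j)-h(j'))(m_{ij}m_{i'j'}-m_{ij'}m_{i'j})\le0.\qquad\square$$

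By Lemma 3, $b_d\ge1/(5\sqrt D)$ in every state. Apply Lemma 1 with the constant $\lambda=1/(5\sqrt D)$, and use $N\ge\Lambda\sqrt{DK}$. By Ville's inequality, after any stopping time,
$$\Pr(p_d\text{ ever falls at least }y\text{ below its current value})\le e^{-y\Lambda\sqrt K/5}.\tag{5}$$

Fix $\varepsilon\in(0,1/10]$. Let $\kappa=\frac12+\varepsilon$ and $w=\sqrt{1+S_0}$, where $S_0=D/K$. Note that $\Lambda=N/(Kw)$. Define the clock
$$A_t=2\eta\sum_{s<t}b^{(s)},\qquad G_t=e^{A_t},$$
and the stopping times
$$\sigma=\min\{t:S_t>(1+\varepsilon)S_0G_t\},\qquad \sigma_d=\min\{t:p_d^{(t)}<\varepsilon\min(G_t^\kappa/K,\,1/2)\}.$$
The increments of $A_t$ are at most $1$, and $A_t\to\infty$. Below, $c,C>0$ may depend on $\varepsilon$ and on a fixed parameter $\Gamma$. In Lemmas 4–6 we assume that $\Lambda$ exceeds such a constant.

For $t<\sigma$ we have $V\le S\le2S_0G_t$. Lemma 3 then gives $\eta\le(A_{t+1}-A_t)(\frac12+6\sqrt{S_0G_t})$. Comparing sums with integrals in $A$ yields
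$$\eta\sum_{t<\sigma}G_t^{-\kappa}\le Cw,\qquad \tfrac12A_t\le\eta t\le\tfrac12A_t+12\sqrt{S_0G_t}\quad(t\le\sigma).\tag{6}$$

Call a number $\beta>0$ *admissible* if $b^{(t)}\ge\beta G_t^{-1/2}$ for all $t<\sigma$. By Lemma 3(2), $\beta=1/(13w)$ is always admissible. If $S_0$ is large in terms of $\varepsilon$, then $\beta=(1-\varepsilon)/\sqrt{\pi S_0}$ is admissible too. To see this, use the limit in Lemma 3(2) for large $V$ and the inequality for bounded $V$.

**Lemma 4.** We have $\Pr(\sigma<\infty)\le e^{-cD\Lambda}$. For admissible $\beta$,
$$\Pr(\sigma_d<\sigma)\le e^{-(1-7\varepsilon)\beta N/K}+e^{-\varepsilon\Lambda\sqrt K/10}.$$

*Proof.* Lemma 3(1) gives $\mathbb E_t|\delta|=\sum_d2v_db_d\le2bS$. For $0\le u\le1$ we have $\mathbb E_t\cosh(u\delta)\le e^{2u^2S}$. We also use $e^y\le1+y+2(\cosh y-1)$. If $u^2S\le1$, these bounds give
$$\mathbb E_te^{u|\delta|}\le\exp(2ubS+14u^2S).$$
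Let $\mu=c_0/w$ with $0<c_0\le1/2$. For $t<\sigma$ we may take $u=\mu/G_{t+1}$. Since $1+2\eta b\le G_{t+1}/G_t$, the process
$$\exp\Big(\mu NS_t/G_t-28\mu^2S_0\sum_{s<t}G_s^{-1}\Big),$$
stopped at $\sigma$, is a supermartingale. By (6), at time $\sigma$ its exponent has risen by at least $\mu NS_0(\varepsilon-Cc_0)$. For small $c_0$, this is at least $cD\Lambda$. Ville's inequality proves the first claim.

For the second, let $\rho$ be the minimum of $\sigma$ and the first time at which $p_d\ge\varepsilon$. Put $\lambda_t=(1-6\varepsilon)\beta G_t^{-\kappa}$. For $t<\rho$ we have $\lambda_{t+1}\le(1-6\varepsilon)b$. The right side of (3) is therefore at least
$$(1-\varepsilon)(1+6\varepsilon)\eta b\lambda_{t+1}\ge(1+4\varepsilon)\eta b\lambda_{t+1}.$$
The left side is $\lambda_{t+1}(e^{2\kappa\eta b}-1)\le(1+2\varepsilon)e^{2\eta}\eta b\lambda_{t+1}$. As $\eta\le1/\Lambda$ is small, (3) holds.

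Lemma 1 bounds the probability that $\sigma_d$ is finite and at most $\rho$ by the first term of the claim. If $\rho<\sigma_d<\sigma$, then $p_d$ has fallen from at least $\varepsilon$ to below $\varepsilon/2$. So (5) gives the second term. $\square$

Let $\ell(p)=\ln\frac p{1-p}$ and $q_t=G_t/(G_t+K-1)$, so that $\ell(q_t)=\ell(1/K)+A_t$. For fixed $\Gamma\ge1$, put
$$t_\Gamma=\min\{t:G_t\ge\Gamma K\}.$$
Let $\zeta_d$ be the minimum of $t_\Gamma$, $\sigma$, $\sigma_d$ and the first time at which $p_d\ge1-1/(20\Gamma)$.

**Lemma 5.** For $t\le\zeta_d$,
$$\ell(p_d^{(t)})-\ell(q_t)=M_d(t)+B_d(t)+O(1/\Lambda).$$
Here $B_d$ is nonnegative and nondecreasing, $\sum_dB_d(\zeta_d)\le\ln(e\Gamma K)$, and for $y>0$,
$$\Pr\Big(\max_{t\le\zeta_d}|M_d(t)|\ge y\Big)\le2e^{-c\Lambda y^2/(1+y)}.$$
If $\Lambda\to\infty$ and $\ln K=o(D)$, then a.a.s. $\sigma=\infty$ and, uniformly for $t\le t_\Gamma$,
$$S_t=Dq_t+o(D),\qquad(1-o(1))Dq_t(1-q_t)\le V_t\le Dq_t(1-q_t)+o(D).\tag{7}$$

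*Proof.* For $t<\zeta_d$ we have $G_t<\Gamma K$, so
$$1/v_d\le(20\Gamma/\varepsilon)\max(KG_t^{-\kappa},2)\le CKG_t^{-\kappa}.$$
With (6), this gives $\eta/v_d\le C/\Lambda$ and $\sum_{t<\zeta_d}\eta^2/v_d\le C\eta Kw=C/\Lambda$.

By Taylor's theorem, the increment of $\ell(p_d)$ is $\eta\Delta_d/v_d+O(\eta^2\Delta_d^2/v_d^2)$. It has size $O(1/\Lambda)$. By (1), its conditional mean is $2\eta b_d+O(\eta^2/v_d)$ and its conditional variance is $O(\eta^2/v_d)$. Let $M_d$ be the martingale part, and let $B_d(t)=2\eta\sum_{s<t}(b_d^{(s)}-b^{(s)})$. The bounds on $B_d$ and $M_d$ follow from Lemma 3(1) and Freedman's inequality.

Now let $\Lambda\to\infty$ and $\ln K=o(D)$. By Lemma 4 and Markov's inequality, a.a.s. $\sigma=\infty$ and all but $o(D)$ dimensions satisfy
$$\sigma_d=\infty,\qquad\max_{t\le\zeta_d}|M_d(t)|\le\Lambda^{-1/4},\qquad B_d(\zeta_d)\le\sqrt{\ln(e\Gamma K)/D}.$$
In such a dimension, $p_d/(1-p_d)\le6\Gamma$ at time $\zeta_d$, which forces $\zeta_d=t_\Gamma$. Thus $\ell(p_d^{(t)})-\ell(q_t)=o(1)$ for all $t\le t_\Gamma$. Summing over the dimensions proves (7). $\square$

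**Lemma 6.** Let $y\ge1$ and $a=1/(2+2e^{y+1})$. Let $\mathcal G$ be the event that $\sigma=\infty$ and $p_d^{(t)}\ge a$ for all $d$ and all $t\ge t_1$. For admissible $\beta$, and with $c$ independent of $y$,
$$1-\Pr(\mathcal G)\le e^{-cD\Lambda}+D\big(e^{-(1-7\varepsilon)\beta N/K}+e^{-\varepsilon\Lambda\sqrt K/10}+2e^{-c\Lambda y}+e^{-a\Lambda\sqrt K/5}\big).\tag{8}$$
There is also a constant $C_a$, depending only on $a$, such that for all $\Gamma,u\ge1$,
$$\Pr\big(\mathcal G,\ D-S_{t_\Gamma}\le u,\ T>t_\Gamma+C_a\sqrt u\,N\big)\le e^{-N}.$$

*Proof.* Apply Lemma 5 with $\Gamma=1$. Suppose $\sigma=\sigma_d=\infty$ and $\max|M_d|<y$. At time $\zeta_d\le t_1$, either $p_d\ge19/20$ or $\ell(p_d)\ge-y-1$. In both cases $p_d\ge2a$. Now Lemmas 4 and 5, the bound (5) from time $\zeta_d$, and a union bound give (8).

For the second claim, let $U=D-S$, which never increases. Suppose all $p_d\ge a$.

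- If $U<1$, then $P\ge e^{-U/a}\ge e^{-1/a}$.
- If $U\ge1$, then $V\ge aU\ge a$. Since $\mathbb E_t\delta^2=2V$ and $\mathbb E_t\delta^4\le2V+12V^2$, the Paley–Zygmund inequality gives $\Pr_t(\delta^2\ge V)\ge a/14$. On this event $\sqrt U$ decreases by at least $\eta\sqrt a/2$.

Call an iteration successful if it samples the optimum, decreases $\sqrt U$ by at least $\eta\sqrt a/2$, or starts with some $p_d<a$. Each iteration is successful with conditional probability at least $\min(e^{-1/a},a/14)$. On the event in the claim, at most $2\sqrt{u/a}\,N$ of the $\lceil C_a\sqrt u\,N\rceil$ iterations starting at $t_\Gamma$ are successful. For large $C_a$, a Chernoff bound completes the proof. $\square$

*Proof of Theorem 1.* By enlarging $c_1$, we may assume that $\Lambda$ is large. Use Lemma 6 with $\varepsilon=1/10$, $y=\Gamma=1$, $u=D$ and $\beta=1/(13w)$, so that $\beta N/K=\Lambda/13$. The error probabilities sum to at most $CDe^{-c\Lambda}$. On $\mathcal G$, (6) gives $\eta t_1\le\frac12\ln(eK)+12\sqrt{eD}$. $\square$

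*Proof of Theorem 2.* As $K\le N$, we have $\ln K=o(D)$. Fix $\Gamma\ge3$ and work on the event that $\sigma=\infty$ and (7) holds. We first show that for large $D$,
$$\eta t_\Gamma=\tau_{\rm COM}+O(\sqrt{D/\Gamma}),\tag{9}$$
with an absolute implied constant.

Let $s=\min\{t:G_t\ge K/\Gamma\}$. Then $\eta s=\frac12\ln K+O(\sqrt{D/\Gamma})$. This follows from (6) if $s>0$, and from $K\le\Gamma$ if $s=0$.

For $s\le t<t_\Gamma$, the quantity $q_t(1-q_t)$ is bounded away from zero. The derivative of $\arcsin\sqrt q$ with respect to $A$ is $\frac12\sqrt{q(1-q)}$. Hence (7) and Lemma 3(2) give
$$\eta=\frac{A_{t+1}-A_t}{2b}=(1+o(1))\sqrt{\pi D}\,\big(\arcsin\sqrt{q_{t+1}}-\arcsin\sqrt{q_t}\big).$$
We have $1-q_{t_\Gamma}\le1/\Gamma$. Also, either $q_s=1/K$, or both $q_s$ and $1/K$ are at most $e/\Gamma$. Summing over $t$ proves (9).

For the lower bound, (7) gives $P\le e^{S-D}\le e^{-D/(8\Gamma)}$ for $t\le t_\Gamma$. The probability that an iteration $t\le\tau_{\rm COM}N$ with such a small $P$ samples the optimum is at most $2(\tau_{\rm COM}N+1)e^{-D/(8\Gamma)}=o(1)$. Since $\tau_{\rm COM}\ge\sqrt D$ and $\Gamma$ is arbitrary, (9) proves the lower bound.

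For the upper bound, we first check that $\mathcal G$ holds a.a.s. Under (A), take $\varepsilon$, $y$ and $\beta$ as in the proof of Theorem 1. Under (B), choose $\varepsilon$ with $(1-8\varepsilon)(1+\gamma)>1$, and take $\beta=(1-\varepsilon)/\sqrt{\pi S_0}$. Then $\beta N/K\ge(1-\varepsilon)(1+\gamma)\ln D$, and $\Lambda\ge\ln D$ for large $D$. Choose $y$ with $cy\ge2$. Since $K\to\infty$, every term of (8) tends to zero.

By (7), $D-S_{t_\Gamma}\le2D/\Gamma$. Lemma 6 gives $\eta T\le\eta t_\Gamma+C_a\sqrt{2D/\Gamma}$ a.a.s. The constant $C_a$ does not depend on $\Gamma$, so letting $\Gamma$ grow completes the proof. $\square$

### 4.2 Critical Learning Rate on COM

#### 4.2.1 Main Result and Outline of the Proof

**Theorem 3.** Let $K\to\infty$ and $K=o(D)$. If $\eta^{-1}\le(1-\gamma)\sqrt{\pi DK}\ln D$ for a fixed $\gamma\in(0,1)$, then $T=\infty$ a.a.s.

We bound the biases from above early in the run and compare each dimension with the chain of Lemma 2. The dimensions are dependent, but Lemma 3(3) permits a second moment argument.

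#### 4.2.2 Details of the Proofs

**Lemma 7.** In the notation of Lemma 2, let $F=F_0(N/K)>0$. Let $\rho$ be a stopping time such that $b_d^{(t)}\le\bar b_t$ for all $d$ and all $t<\min(\rho,n)$. Then
$$\Pr\big(\rho\ge n\text{ and }Z_d^{(n)}>0\text{ for all }d\big)\le\frac1{DF}.$$

*Proof.* Put $Y_d(0)=F$. For $t<\min(\rho,n)$ let
$$Y_d(t+1)=Y_d(t)\,\frac{F_{t+1}(Z_d^{(t+1)})}{\mathbb E_tF_{t+1}(Z_d^{(t+1)})},$$
and keep $Y_d$ constant afterwards. Since $F_{t+1}$ is nonincreasing and $b_d\le\bar b_t$, the denominator is at least $F_t(Z_d^{(t)})$. By induction, $Y_d(t)\le F_t(Z_d^{(t)})$ for $t\le\min(\rho,n)$. If the denominator vanishes, then $Y_d(t)=0$ and we keep it there.

Each $Y_d$ is a martingale in $[0,1]$. By Lemma 3(3), $Y_dY_e$ is a supermartingale for $d\ne e$. So $\sum_dY_d(n)$ has mean $DF$ and variance at most $DF$. This sum vanishes on the event in the claim, and Chebyshev's inequality applies. $\square$

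*Proof of Theorem 3.* Let $L=\sqrt{\pi D/K}$, which tends to infinity. By passing to subsequences, it suffices to treat two cases.

*Case 1: $\Lambda\to\infty$.* Fix a large $R$ and let $n=\lfloor RLN\rfloor$. Use (7) with $\Gamma=1$ to bound $V$ from below, and Lemma 4 with arbitrarily small $\varepsilon$ to bound $S$ from above. We find that a.a.s. both $V_t$ and $S_t$ equal $(1+o(1))S_0G_t$ as long as $G_t\le(R+2)^2$.

By Lemma 3(2), $b$ and all $b_d$ then equal $(1+o(1))/(L\sqrt{G_t})$. Hence $\sqrt{G_{t+1}}-\sqrt{G_t}=(1+o(1))\eta/L$. It follows that $\sqrt{G_t}=(1+o(1))(1+\eta t/L)$ for all $t\le n$.

Thus there is a deterministic sequence $\bar b_t=(1+o(1))/(L+\eta t)$ that a.a.s. bounds all biases up to time $n$. Let $\rho$ be the first time at which this bound fails. Since $n\eta^2=o(1)$, the quantity in (4) is
$$W=(1+o(1))\int_0^{RL}\frac{dz}{(1+z/L)^2}=(1+o(1))\frac{RL}{R+1}.$$
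As $KL=\sqrt{\pi DK}$, Lemma 2 gives $F\ge D^{-1+\gamma/2}$ when $R$ is large enough.

*Case 2: $\Lambda=O(1)$.* Let $n=\lfloor N\min(L,N/\sqrt K)\rfloor$ and $Q=\sum_dp_d^2$. Let $\rho$ be the first time at which $Q>S_0/2$. Before $\rho$ we have $V=S-Q\ge S_0/2$, so all biases are at most $\bar b=2/L$. By (1), for $t<\rho$,
$$\mathbb E_tS_{t+1}\le(1+2\eta\bar b)S_t,\qquad\mathbb E_tQ_{t+1}\le(1+4\eta\bar b)Q_t+2\eta^2S_t.$$
We have $n\eta\bar b\le2$, $n\eta^2\le K^{-1/2}$ and $Q_0=S_0/K$. Therefore $\mathbb ES_{n\wedge\rho}=O(S_0)$ and $\mathbb EQ_{n\wedge\rho}=O(S_0/\sqrt K)$. By Markov's inequality, $\rho>n$ and $S_n\le D/2$ a.a.s.

Here $W\ge c\min(L,N/\sqrt K)\to\infty$ and $N/(KW)=O(1)$. So Lemma 2 gives $F\ge c$.

In both cases $DF\to\infty$. By Lemma 7, a.a.s. some $p_d$ is zero at time $n$, and it stays zero. In both cases we also have $S\le D/2$ up to time $n$ a.a.s., and then $P\le e^{-D/2}$. As $n$ is polynomial in $D$, a.a.s. the optimum is not sampled before time $n$ either. $\square$

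### 4.3 Discussion

For $K\le D$ and $\eta^{-1}$ a large multiple of $\sqrt{DK}\ln D$, Theorem 1 gives the runtime $O(D\sqrt K\ln D)$ with polynomially small failure probability. For arbitrary $K$, it gives failure probability at most $(DK)^{-1}$ once $\Lambda\ge C\ln(DK)$.

The decline of the bias matters for the constant in Theorem 3. A gambler's ruin calculation that freezes the bias at its initial value $1/L$ predicts the threshold $\frac12\sqrt{\pi DK}\ln D$. This is half the true value.

## 5 Runtime Analysis on KVal and Linear Functions

### 5.1 Upper Tail Bound of the Runtime

#### 5.1.1 Main Result and Outline of the Proof

**Theorem 4.** For every $\gamma>0$ there is $D_0$ such that the following holds for all $D\ge D_0$, all $K$ and all $\eta$. Let $f$ be monotone and $\tau=D\ln K$, or let $f=f_{\rm KVal}$ and $\tau=\frac12D(\ln K+1)$. Then
$$\Pr\Big(T>\frac{(1+\gamma)\tau}\eta\Big)\le2D\exp\Big(-\frac1{(1+\gamma)\eta K\tau}\Big).$$

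For general $f$ we use the potential $-\sum_d\ln p_d$, which Hamano et al. used for KVal. An isoperimetric argument bounds its drift on every monotone function. For KVal we average it with the potential $\sum_d(1-p_d)$ of Witt (2018), which makes the drift bound telescope.

#### 5.1.2 Details of the Proofs

**Lemma 8.** If $f$ is monotone and all $p_d>0$, then $\sum_d\mathbb E_t\Delta_d/p_d\ge1-P^2$.

*Proof.* We first remove ties. Give each non-optimal entry of a sample an independent uniform label in $(0,1)$, and each optimal entry the label $0$. Write $y,y'$ for the labeled samples and $y^*$ for the optimum. The operation $y\mapsto y^{[d]}$ also resets the $d$-th label.

Let $g_\pm=f\pm\iota\cdot(\text{sum of labels})$, where $\iota>0$ is so small that strict comparisons under $f$ are preserved. The sign in (2) is the average of the corresponding signs for $g_+$ and $g_-$. Let $g$ be either of them, and put $\phi(y)=\mathbb E_{y'}\operatorname{sgn}(g(y)-g(y'))$. It suffices to show that
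$$2\sum_d\mathbb E\phi(y^{[d]})\ge1-P^2.$$

Let $\mathcal A$ be a set of probability $\mu$ that is closed under all maps $y\mapsto y^{[d]}$. Put $I(\mathcal A)=\sum_d(\Pr(y^{[d]}\in\mathcal A)-\mu)$. Let $\mu_d$ be the conditional probability of $\mathcal A$ given all entries except the $d$-th. If $\mu_d>0$, then $y^{[d]}\in\mathcal A$. Subadditivity of entropy and the bound $-z\ln z\le1-z$ give
$$-\mu\ln\mu\le\sum_d\mathbb E[-\mu_d\ln\mu_d]\le\sum_d\mathbb E[\mathbf 1\{\mu_d>0\}-\mu_d]\le I(\mathcal A).$$

The only atom of the law of $g(y)$ is its maximum, which has mass $P$. So for $\mu\in[P,1]$, the set $\mathcal A_\mu=\{y:\Pr_{y'}(g(y')\ge g(y))\le\mu\}$ has probability $\mu$. It is closed under the maps above, and
$$\phi(y)=-1+2\int_P^1\mathbf 1\{y\in\mathcal A_\mu\}\,d\mu+P\,\mathbf 1\{y=y^*\}.$$
Since $\mathbb E\phi(y)=0$, we conclude that
$$2\sum_d\mathbb E\phi(y^{[d]})=4\int_P^1I(\mathcal A_\mu)\,d\mu+2P\,I(\{y^*\})\ge-4\int_P^1\mu\ln\mu\,d\mu-2P^2\ln P=1-P^2.\qquad\square$$

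*Proof of Theorem 4.* Let $\Psi=\sum_d\psi(p_d)$. Take $\psi(p)=-\ln p$ in the general case and $\psi(p)=\frac12(1-p-\ln p)$ for KVal. Then $\Psi\ge0$, $\Psi_0\le\tau$ and $|\psi'(p)|\le1/p$. In both cases,
$$-\sum_d\psi'(p_d)\,\mathbb E_t\Delta_d\ge1-P^2.\tag{10}$$
The general case is Lemma 8. On KVal, the first dimension in which the samples differ decides the winner. This gives $\mathbb E_t\Delta_d=2v_d\prod_{j<d}\chi_j$, where $\chi_j=\sum_k\theta_{j,k}^2\ge p_j^2$ (Hamano et al., 2024, proof of Lemma 5). The left side of (10) is then at least $\sum_d(1-p_d^2)\prod_{j<d}p_j^2=1-P^2$.

Choose $\varepsilon\in(0,1/10]$ with $(1+\varepsilon)(1+4\varepsilon)\le(1-\varepsilon)(1+\gamma)$. We may assume $N\ge K\tau\ln D$, since the claim is trivial otherwise. Note that $\tau\ge D/2$. Let $n=\lfloor(1+3\varepsilon)\tau N\rfloor$, and let $\rho$ be the first time at which some $p_d\le\varepsilon^2/(2K)$.

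*Genetic drift.* For $t\le n$, define $1/\lambda_t=(1+\varepsilon)(\eta(n-t)+\varepsilon\tau)$. All $\lambda_t$ are at most $1/(\varepsilon\tau)$. So for large $D$,
$$\lambda_{t+1}-\lambda_t=(1+\varepsilon)\eta\lambda_t\lambda_{t+1}\ge\eta\lambda_{t+1}\sinh\lambda_{t+1}.$$
As $b_d\ge0$, condition (3) holds for $t<n$. Also $\lambda_0/\lambda_t\ge\varepsilon/2$. Lemma 1 gives
$$\Pr(\rho\le n)\le D\exp\big(-N/((1+\gamma)K\tau)\big).$$

*Progress.* Let $h=2DK\eta/\varepsilon^2\le4/(\varepsilon^2\ln D)$. Before $\rho$ we have $\eta/p_d\le h/D$. The increment of $\Psi$ is $X+X'$, where
$$X=\eta\sum_d\psi'(p_d)\Delta_d,\qquad0\le X'\le\eta^2\sum_d\Delta_d^2/p_d^2.$$
For large $D$, both $|X|$ and $X'$ are at most $h\le1$. By (1), $\mathbb E_tX^2\le2\eta h$ and $\mathbb E_tX'^2\le\mathbb E_tX'\le2\eta h$.

Up to time $n\wedge\rho$, the martingale part of $\Psi$ thus has increments at most $4h$ and total conditional variance at most $16h\tau$. By Freedman's inequality, it exceeds $\varepsilon\tau$ with probability at most $e^{-cN/K}$, where $c=c(\varepsilon)>0$. If this does not happen and $\rho>n$, then (10) gives
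$$0\le\Psi_n\le\tau-\eta\sum_{t<n}(1-P_t^2)+2h\eta n+\varepsilon\tau.$$
For large $D$, this implies $\sum_{t<n}P_t\ge\varepsilon\tau N$.

*Sampling the optimum.* The process $\mathbf 1\{T\ge t\}\exp(\sum_{s<t}P_s)$ is a supermartingale. So the events $T\ge n$ and $\sum_{t<n}P_t\ge\varepsilon\tau N$ occur together with probability at most $e^{-\varepsilon\tau N}$. For large $D$, this term and $e^{-cN/K}$ are each at most $e^{-N/(K\tau)}$. Adding the three error probabilities proves the theorem. $\square$

### 5.2 Lower Tail Bound and Critical Learning Rate on KVal

#### 5.2.1 Main Result and Outline of the Proof

**Theorem 5.** Let $f=f_{\rm KVal}$.

1. If $\eta DK\to0$ and $\ln(1/\eta)=o(D\ln K)$, then $T\ge(1-o(1))D\ln K/(2\eta)$ a.a.s.
2. If $K\to\infty$ and $\eta^{-1}\le(1-\gamma)\frac12DK\ln K\ln D$ for a fixed $\gamma\in(0,1)$, then $T=\infty$ a.a.s.

We show that every long prefix remains unlikely for a long time. During this time the two samples differ within the prefix, so the remaining dimensions receive no signal. This is the domino effect studied by Witt (2018). A high moment of the prefix distribution gives the exact duration.

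#### 5.2.2 Details of the Proofs

Fix an integer $r\ge4$. Let $m=D-\lfloor D/r\rfloor$, $C_r=2^{r+2}$, $s_d=\sum_k\theta_{d,k}^r$ and $\Pi=\prod_{d\le m}s_d$.

**Lemma 9.** $\mathbb E_t\Pi_{t+1}\le\Pi_t\exp(2r\eta+C_rDK\eta^2)$.

*Proof.* Suppose the winner has category $k$ and the loser has category $l$ in dimension $d$. Both probabilities are at least $\eta$. By the binomial theorem, the new value $s_d'$ satisfies
$$s_d'-s_d\le r\eta(\theta_{d,k}^{r-1}-\theta_{d,l}^{r-1})+2^r\eta^2(\theta_{d,k}^{r-2}+\theta_{d,l}^{r-2}).\tag{11}$$
Chebyshev's sum inequality gives $\sum_k\theta_{d,k}^{r-1}\le Ks_d$ and $\sum_k\theta_{d,k}^{r+1}\ge\chi_ds_d$. So for independent $k,l\sim\theta_d$, the second term of (11) has mean at most $\nu s_d$, where $\nu=2^{r+1}K\eta^2$.

Let $J$ be the first dimension in which the samples differ, with $J=\infty$ if they are equal. Dimensions before $J$ do not change. Given the samples up to dimension $J$, the later pairs $(k,l)$ are independent with laws $\theta_d\otimes\theta_d$. By (11), each later dimension contributes an expected factor at most $1+\nu$.

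For dimension $J$ itself, (11) gives
$$\mathbb E_t[(s_d'-s_d)\mathbf 1\{J=d\}]\le{\Pr}_t(J\ge d)\Big(2r\eta\sum_k\theta_{d,k}^r(1-\theta_{d,k})+\nu s_d\Big)\le s_d\big(2r\eta\,{\Pr}_t(J=d)+\nu\big).$$
The last step uses $\Pr_t(J=d)=\Pr_t(J\ge d)(1-\chi_d)$. Summing over the values of $J$, we obtain
$$\mathbb E_t\Pi_{t+1}/\Pi_t\le(1+\nu)^m(1+2r\eta+m\nu)\le e^{2r\eta+2D\nu}.\qquad\square$$

*Proof of Theorem 5.* In both parts $\ln N=o(D\ln K)$. Put
$$n=\Big\lfloor\frac{(1-3/r)D\ln K}{2\eta+C_rDK\eta^2}\Big\rfloor .$$
We have $\Pi_0^{1/r}=K^{-m(1-1/r)}\le K^{-(1-2/r)D}$. Lemma 9 and Jensen's inequality give $\mathbb E\,\Pi_t^{1/r}\le K^{-D/r}$ for $t\le n$.

Each prefix of length $m$ has probability at most $\Pi^{1/r}$. Call an iteration exceptional if it samples the optimum or its samples agree in the first $m$ dimensions. An exceptional iteration occurs before time $n$ with probability at most $3nK^{-D/r}=o(1)$. Since $r$ is arbitrary, this proves part 1.

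For part 2, run a second ccGA with the same randomness on the function given by the first $m$ terms of KVal. The two runs coincide until the first exceptional iteration. In the second run the winner depends only on the first $m$ dimensions. So the processes $Z_d$ with $d>m$ are independent copies of the chain in Lemma 2 with $\bar b_t=0$.

Since $K\to\infty$ and $K\eta\le1$, we have $\eta^2n\to0$ and $\eta n\to\infty$. Thus $W=(1-o(1))\eta n$. For $r$ and $D$ large enough,
$$(1+o(1))\frac N{KW}=(1+o(1))\frac{2N+C_rDK}{(1-3/r)DK\ln K}\le(1-\gamma/2)\ln D.$$
By Lemma 2, each of the $\lfloor D/r\rfloor$ chains is at zero at time $n$ with probability at least $D^{-1+\gamma/2}$. Hence a.a.s. at least one of them is. On this event, and in the absence of exceptional iterations before $n$, the original run never samples the optimum. $\square$

### 5.3 Discussion

For $K\to\infty$, Theorems 4 and 5 agree on both constants for KVal. We can now compare the two benchmarks under their best learning rates, as Hamano et al. proposed.

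**Corollary 1.** Let $K\to\infty$ and $K=o(D)$. The smallest median of $T$ over all $\eta$ with $(\eta K)^{-1}\in\mathbb N$ is
$$(1+o(1))\frac{\pi^2}2D\sqrt K\ln D\ \text{ on COM},\qquad(1+o(1))\frac14D^2K(\ln K)^2\ln D\ \text{ on KVal}.$$

*Proof.* Let $N^*$ be the respective threshold for $\eta^{-1}$, and fix a small $\gamma>0$. Since $K=o(N^*)$, we can take $N\sim(1+2\gamma)N^*$. Theorems 2 and 4 then give the upper bounds as $\gamma\to0$.

For the lower bounds there are three ranges.

- If $N\le(1-\gamma)N^*$, the median is infinite by Theorems 3 and 5(2).
- If $(1-\gamma)N^*<N\le D^5$, the lower bounds of Theorems 2 and 5(1) apply.
- If $N>D^5$, all $p_d$ stay below $3/4$ for $D^4$ iterations. So $T\ge D^4$ a.a.s., which exceeds both claimed values. $\square$

## 6 Conclusion

We determined the runtime and the critical learning rate of the ccGA on COM and KVal. For $K=o(D)$, the best runtime grows as $\sqrt K$ on COM and as $K(\ln K)^2$ on KVal. So the cost of additional categories differs polynomially between linear functions. In the range of learning rates covered by Theorems 4 and 5, no monotone function takes asymptotically more than twice as long as KVal.

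Some cases remain open. Our exact thresholds need $K\to\infty$, and on COM also $K=o(D)$. Outside these ranges we prove only sufficient conditions on $\eta$. We have not determined whether some linear function attains the constant $1$ in the bound $D\ln K/\eta$. Finally, all results concern the algorithm without borders. With borders a lost category can return, so large learning rates need a separate analysis.

## Appendix A: Existing Theorems and Lemmas

Besides elementary inequalities and Chernoff bounds, we use the following results.

**Ville's inequality.** A nonnegative supermartingale satisfies $\Pr(\exists t:Y_t\ge y)\le\mathbb EY_0/y$.

**Freedman's inequality** (Freedman, 1975). Let $M$ be a martingale with $M_0=0$. Suppose its increments are at most $h$ in absolute value and their conditional variances sum to at most $s$. Then $\Pr(\exists t:M_t\ge y)\le\exp(-y^2/(2s+2hy))$.

**Paley–Zygmund inequality.** For $X\ge0$ with $0<\mathbb EX^2<\infty$, we have $\Pr(X\ge\mathbb EX/2)\ge(\mathbb EX)^2/(4\,\mathbb EX^2)$.

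**Subadditivity of entropy** (Boucheron et al., 2013, Chapter 4). Let $X\ge0$ be a bounded function of independent variables, and let $\operatorname{Ent}X=\mathbb E[X\ln X]-\mathbb EX\ln\mathbb EX$. Then $\operatorname{Ent}X\le\sum_d\mathbb E\operatorname{Ent}_dX$, where $\operatorname{Ent}_d$ is taken over the $d$-th variable with the others fixed.

**Log-concavity** (see Keilson and Gerber, 1971). Convolution preserves log-concavity of nonnegative sequences without internal zeros. In particular, a sum of independent Bernoulli variables has a log-concave distribution function.

## Appendix B: Proof of Lemmas

*Proof of Lemma 1.* Write $\lambda=\lambda_{t+1}$. By (1) and $\cosh\lambda-1\le\frac\lambda2\sinh\lambda$,
$$\mathbb E_te^{-\lambda\Delta_d}=1+2v_d(\cosh\lambda-1-b_d\sinh\lambda)\le\exp\big(-v_d(2b_d-\lambda)\sinh\lambda\big).$$
As $v_d=\eta(1-p_d)Z_d$, condition (3) bounds this by $\exp(-(\lambda_t-\lambda_{t+1})Z_d)$. This is the supermartingale property, and Ville's inequality gives the tail bound. $\square$

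*Proof of Lemma 2.* The chain is a Moran model with selection. We use a discrete version of the ancestral process of Krone and Neuhauser (1997).

Take $N$ sites with marks in $\{0,1\}$. At time $t$, choose an ordered pair $(i,j)$ uniformly among all $N^2$ pairs. With probability $1-\bar b_t$, site $j$ copies the mark of site $i$. Otherwise, both sites take the larger of their two marks. The number of ones follows the given chain.

Define sets $\mathcal A_t$ backwards in time, with $\mathcal A_n$ the set of all sites. To obtain $\mathcal A_t$ from $\mathcal A_{t+1}$, proceed as follows. For a copying step, replace $j$ by $i$ if $j$ is present. For a step of the other kind, include both $i$ and $j$ if either is present.

All marks are zero at time $n$ exactly when all marks in $\mathcal A_t$ are zero at time $t$. Placing the $z$ ones uniformly at random at time $t$ shows that
$$F_t(z)=\mathbb E\prod_{i=0}^{z-1}\Big(1-\frac{|\mathcal A_t|}{N-i}\Big)_+ .$$
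This is nonincreasing in $z$. For $1\le z<N$, Jensen's inequality gives $F_0(z)\ge(1-\mathbb E|\mathcal A_0|/(N-z))_+^z$.

Given $|\mathcal A_{t+1}|=k$, the size increases by one with probability $2\bar b_t\eta^2k(N-k)$. It decreases by one with probability $(1-\bar b_t)\eta^2k(k-1)$. The mean change is therefore at most $a_tk-\eta^2k^2$, where $a_t=2\eta\bar b_t+\eta^2<1$.

Put $y_t=\eta\,\mathbb E|\mathcal A_t|\in(0,1]$. By Jensen's inequality, $y_t\le y_{t+1}(1+a_t-\eta y_{t+1})$. Using $1/(1+u)\ge1-u$, we get
$$1/y_t\ge(1-a_t)/y_{t+1}+\eta.$$
Iterating gives $1/y_0\ge W$. Taking $z=N/K$ proves (4). $\square$
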